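# Shrinking Disparities without Reversing Them: Optimal Local Differential Privacy for the Deployed Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** When local differential privacy (LDP) is used as a fairness pre-processor, the model is trained on a randomized sensitive attribute and deployed on the true one. We ask how much utility it costs to guarantee that the deployed model shrinks the disparities between $k$ groups without reversing them. For ordinal attributes, we determine the exact trade-off between utility, retained disparity and reversed disparity, for arbitrary group sizes. Capping reversal at $\tanh(\rho/4)$ reduces the factor $e^\varepsilon$ that governs the utility of randomized response to $e^\rho(1+(\varepsilon-\rho)/2)$.

The loss persists when the features are arbitrarily weak proxies for the attribute. For proxy strength $\lambda>0$, reporting each of $k$ equal groups correctly with probability $u$, with no reversed decision, takes a privacy budget of $(2\operatorname{artanh}(u\tanh\frac\lambda2)+o(1))k$. At $\lambda=0$, a budget of $\log k+O(1)$ suffices. For intersectional attributes, a mechanism without reversal distinguishes at most three classes of groups, whatever its budget.

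## I. Introduction

Attributes such as race, gender and family income call for both privacy and protection against discrimination. LDP provides the former by letting each person randomize the attribute before reporting it. Experiments suggest that it helps with the latter too, since classifiers trained on randomized attributes tend to have smaller fairness gaps [1], [2].

Ghoukasian and Asoodeh [3] turned this observation into a design problem. They choose a $k\times k$ matrix $\mathbf Q$ that maps the attribute $A$ to a report $Z$. Their objective is the dependence between $Z$ and the label $Y$, and their constraints include LDP and a lower bound on the utility $\Pr(Z=A)$. They solve the binary case in closed form and the general case numerically.

Their objective does not involve the other features $X$. In their experiments, however, a classifier is fitted to $(X,Z,Y)$ and then applied to $(X,A)$. A person in group $a$ is therefore scored like the people with the same features who *reported* $a$, and the makeup of that crowd varies with the features. For two groups, randomized response moves the gap between people with equal features toward zero and never past it [4]. With three groups the gap can change sign, so the intervention discriminates in a direction that is absent from the data. This leads to our question: *what is the most accurate mechanism that controls both the size and the direction of the deployed disparities, whatever the features are?*

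We obtain the following results.

- For ordinal attributes and arbitrary group sizes, we find the optimal mechanisms under caps on retained and reversed disparity (Theorem 2). With the first cap alone, the solution is an explicit square-root rule.
- Under $\varepsilon$-LDP, we determine the price of a reversal cap exactly for equal group sizes, and within a factor of four for all group sizes (Theorem 3).
- We find the sharp growth rate of the budget needed to rule out reversed decisions, for every proxy strength (Theorem 4).
- For intersectional attributes, we show that the reversal cap limits utility regardless of $\varepsilon$ (Theorem 5).

Section II discusses earlier work and Section III sets up the model. Section IV states the results, Section V evaluates them numerically, and Section VI concludes. Proofs are in the Appendix.

## II. Related Work

Three lines of work bear on our question.

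**LDP and Fairness:** The studies [1], [2] are empirical, and [2] treats several attributes at once. The work [5] corrects the learner for the noise, whereas the learner here is unchanged. The closest works are [3] and [4]. The first optimizes over mechanisms, but its link to classification assumes a binary attribute and discrimination–accuracy optimal classifiers. The second analyzes the deployed classifier, but only for binary randomized response. We take the design space and the utility from [3]. We take the deployed model from [4], and Definition 2 extends its uniform discrimination assumption to $k$ groups.

**Misclassification and Order:** Epidemiologists know that misclassifying a multi-level exposure can reverse a trend [6], and have given conditions that prevent this and related biases [7], [8]. The connection between total positivity and preservation of order is classical [9], [10]. So is the contraction coefficient of a positive matrix [11], [12]. Lemma 1 adapts these classical facts and serves only as a tool. Our contribution is the optimization over mechanisms and the resulting limits.

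**Optimal Private Mechanisms:** Without a fairness constraint, $\Pr(Z=A)$ is maximized by randomized response on the largest groups [13]. Our optimizers are exponential mechanisms [14] that interpolate between randomized response and the truncated geometric mechanism [15]. The quantity $2B$ below is the bounded-range parameter of [16]. Utility bounds under a prescribed metric are studied in [17], whereas here a metric emerges from the fairness requirement. The quadratic form we reach is the one that defines the magnitude and maximum diversity of a metric space [18], [19]. In particular, Lemma 7(a) is the magnitude formula of [18], and the measure in the proof of Theorem 3 is the normalized weight measure of an interval [20].

## III. Notation and Definitions

### A. Notation

The features $X$ take finitely many values, $A\in[k]$ with $k\ge2$, and $Y\in\{0,1\}$. We write
$$p_i=\Pr(A=i),\qquad \pi_i(x)=\Pr(A=i\mid X=x),\qquad \eta(x,i)=\Pr(Y=1\mid X=x,A=i),$$
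and assume $\pi_i(x)>0$.

A *mechanism* is a row-stochastic $k\times k$ matrix $\mathbf Q$ with positive entries $q_{ij}=\Pr(Z=j\mid A=i)$, applied to $A$ alone. Under LDP, positivity just says that every report can occur. The mechanism is *$\varepsilon$-LDP* if $q_{ia}\le e^\varepsilon q_{ja}$ for all $i,j,a$. Its *utility* is
$$U(\mathbf Q)=\Pr(Z=A)=\sum_ip_iq_{ii}.$$
We do not impose the truthfulness constraints of [3]. Our impossibility results hold a fortiori under them, but our optimizers need not satisfy them.

### B. Fairness of the Deployed Model

**Definition 1** (Deployed model [4]). The Bayes learner trained on $(X,Z,Y)$ gives a person with features $x$ and true attribute $a$ the score
$$\eta_{\mathbf Q}(x,a)=\Pr(Y=1\mid X=x,Z=a)=\frac{\sum_i\pi_i(x)q_{ia}\eta(x,i)}{\sum_i\pi_i(x)q_{ia}}$$
and the decision $h_{\mathbf Q}(x,a)=\mathbb 1\{\eta_{\mathbf Q}(x,a)\ge1/2\}$.

**Definition 2** (Ordered distribution). Fix a partial order $\preceq$ on $[k]$. A distribution is *ordered* if $\eta(x,a)\le\eta(x,b)$ for all $x$ and all $a\preceq b$. The attribute is *ordinal* if $\preceq$ is the usual total order.

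**Definition 3** (Retained and reversed disparity). Let
$$\Delta_{\rm ret}(\mathbf Q)=\sup_{P,\ x,\ a,b}\big[\eta_{\mathbf Q}(x,a)-\eta_{\mathbf Q}(x,b)\big],\qquad
\Delta_{\rm rev}(\mathbf Q)=\sup_{P\text{ ordered},\ x,\ a\preceq b}\big[\eta_{\mathbf Q}(x,a)-\eta_{\mathbf Q}(x,b)\big],$$
where $P$ is the joint distribution of $(X,A,Y)$.

The map $\eta\mapsto\eta_{\mathbf Q}$ commutes with affine rescaling. Hence $\Delta_{\rm ret}$ is also the worst case, within a feature cell, of the unfairness ratio $\Delta'(D_M)/\Delta'(D)$ of [3].

Both quantities will be expressed through the cross-ratios
$$\chi(i,j;a,b)=\log\frac{q_{ia}q_{jb}}{q_{ib}q_{ja}},\qquad B(\mathbf Q)=\frac12\max\chi,\qquad R(\mathbf Q)=\max_{a\preceq b,\ i\not\preceq j}\chi(i,j;a,b).$$
An $\varepsilon$-LDP mechanism has $B\le\varepsilon$. Conversely, every mechanism is $2B$-LDP, because for any rows $i,j$ some column $b$ has $q_{ib}\le q_{jb}$.

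### C. Mechanisms

**Generalized randomized response (GRR):** The diagonal entries are $e^\varepsilon/(e^\varepsilon+k-1)$ and all others are $1/(e^\varepsilon+k-1)$.

**Line mechanisms:** Given $r\in(0,1]$, positions $t_1\le\dots\le t_k$ and weights $w_j>0$, set
$$S_{ij}(r,t)=(1-r)\mathbb 1\{i=j\}+re^{-|t_i-t_j|},\qquad q_{ij}=\frac{S_{ij}w_j}{(Sw)_i}.\tag{1}$$
Equal positions and equal weights give GRR. Taking $r=1$, equally spaced positions and $Sw=\mathbf 1$ gives the truncated geometric mechanism.

## IV. Main Results

Section IV-A computes the two fairness measures and examines GRR. Sections IV-B and IV-C solve the design problem for ordinal attributes. Section IV-D restricts the features to weak proxies, and Section IV-E treats intersectional attributes.

### A. Deployed Disparities under GRR

**Lemma 1.** *Every mechanism satisfies*
$$\Delta_{\rm ret}(\mathbf Q)=\tanh\frac{B(\mathbf Q)}2,\qquad \Delta_{\rm rev}(\mathbf Q)=\tanh\frac{R(\mathbf Q)}4.$$
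*The suprema are unchanged if we fix any marginal $P_{AY}$ whose base rates lie in $(0,1)$ and increase strictly along $\preceq$.*

Tuning the mechanism to $P_{AY}$ therefore gives no escape from these values. For an ordinal attribute with $k\ge3$, GRR has $B=R=\varepsilon$. With equal group sizes, GRR is the unique utility maximizer under $\varepsilon$-LDP. It is then also the solution of the program in [3] under the tightest feasible utility constraint, which is the setting of their non-binary experiments.

For a concrete case, write $\bar\eta(x)=\Pr(Y=1\mid X=x)$. GRR gives
$$\eta_{\mathbf Q}(x,a)=\bar\eta(x)+\omega_a\big(\eta(x,a)-\bar\eta(x)\big),\qquad \frac{\omega_a}{1-\omega_a}=(e^\varepsilon-1)\pi_a(x).\tag{2}$$
Take three equal groups, $e^\varepsilon=3$, and a binary feature with $\Pr(X=1\mid A=\cdot)=(0.9,0.525,0.075)$. Let $\eta(x,\cdot)=(0.1,0.8,0.9)$ for both values of $x$. At $x=1$ the deployed scores are about $(0.23,0.56,0.43)$, so group 2 is accepted and group 3 is rejected. The acceptance rates move from $(0,1,1)$ without privacy to $(0.1,1,0.925)$. The statistical parity gap improves even though a new disparity has been created.

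### B. Optimal Mechanism: Ordinal Sensitive Attributes

By Lemma 1, capping the two disparities means capping $B$ and $R$. These are non-convex constraints on $\mathbf Q$, but line mechanisms solve the resulting problem.

**Theorem 2.** *Let the attribute be ordinal, let $\beta>0$ and $0\le\rho\le\beta$. The supremum of $U(\mathbf Q)$ subject to $B(\mathbf Q)\le\beta$ and $R(\mathbf Q)\le\rho$ equals*
$$V(\beta,\rho)=\max_{\substack{w\ge0\\ 0\le t_1\le\dots\le t_k\le\beta-\rho}}\Big[\,2\sum_i\sqrt{p_i}\,w_i-w^\top S(e^{-\rho},t)\,w\Big].\tag{3}$$
*It is achieved by the line mechanism of any maximizer, as a limit if some weights vanish.*

*With no constraint on $R$, the supremum is $V(\beta,\beta)$, and it is achieved in the same sense by*
$$q_{ij}\propto e^{\beta\mathbb 1\{i=j\}}\big(\sqrt{p_j}-\kappa\big)_+,\qquad\text{where }\ \sum_j\big(\sqrt{p_j}-\kappa\big)_+=(e^\beta-1)\kappa.\tag{4}$$

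Formula (4) uses no order, so it also covers nominal attributes. All these mechanisms are $2\beta$-LDP. Hence adding an $\varepsilon$-LDP constraint with $\varepsilon\ge2\beta$ does not change the answer.

### C. The Price of Limiting Reversal under LDP

We now let privacy be the binding constraint. For $\varepsilon>0$ and $0\le\rho\le\varepsilon$, let $U^\star(\varepsilon,\rho)$ be the supremum of $U$ over $\varepsilon$-LDP mechanisms with $\Delta_{\rm rev}\le\tanh(\rho/4)$. Let $m_p(s)$ be the total probability of the $s$ largest groups, interpolated linearly and equal to $1$ for $s\ge k$.

**Theorem 3.** *Let the attribute be ordinal, and put*
$$L=e^\rho\Big(1+\frac{\varepsilon-\rho}2\Big).$$

*(i) For equal group sizes, $U^\star(\varepsilon,\rho)=V(\varepsilon,\rho)$. A line mechanism attains this value, and*
$$\frac{L}{k+L-1}\le U^\star(\varepsilon,\rho)\le\frac{L}{k+(1-e^{-\rho})L}.\tag{5}$$
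*For $\rho=0$, the truncated geometric mechanism is optimal, and*
$$U^\star(\varepsilon,0)=\frac1k\Big(1+(k-1)\tanh\frac{\varepsilon}{2(k-1)}\Big).\tag{6}$$

*(ii) For arbitrary group sizes, $\frac14m_p(L)\le U^\star(\varepsilon,\rho)\le m_p(L)$.*

The lower bound in (5) is the utility of GRR with $L$ in place of $e^\varepsilon$. The ratio of the two bounds tends to $1$ as $k\to\infty$. So the first $\rho$ units of the budget raise $L$ exponentially, and the rest raise it only linearly. Any fixed cap $\Delta_{\rm rev}\le c<1$ forces $\varepsilon=\Omega(k)$ for constant utility on equal groups.

### D. Optimal Privacy Budget: Weak Proxies

The worst case in Definition 3 uses feature cells in which some groups are rare. We next exclude such cells and look only at decisions.

Take an ordinal attribute with equal group sizes. Call $\mathbf Q$ *$\lambda$-safe* if $h_{\mathbf Q}(x,a)$ is nondecreasing in $a$, at every $x$, for every ordered distribution satisfying
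$$\Pr(X=x\mid A=i)\le e^\lambda\Pr(X=x\mid A=j)\qquad\text{for all }x,i,j.$$
Let $\varepsilon_k(u,\lambda)$ be the infimum of the privacy levels of $\lambda$-safe mechanisms with $\min_iq_{ii}\ge u$. At $\lambda=0$, equation (2) shows that GRR is safe, so $\varepsilon_k(u,0)\le\log k+O(1)$ for fixed $u<1$.

**Theorem 4.** *Let $\lambda>0$ and $\gamma=\tanh(\lambda/2)$.*

*(i) Every $\lambda$-safe $\varepsilon$-LDP mechanism satisfies*
$$\varepsilon\ge2(k-1)\operatorname{artanh}\Big(\gamma\,\frac{kv-1}{k-1}\Big),\qquad v=\Big(\frac1k\sum_i\sqrt{q_{ii}}\Big)^2.\tag{7}$$
*If (7) fails, a single binary feature suffices to produce a reversed decision, in a cell containing at least a fraction $(1-\gamma)/2$ of every group.*

*(ii) For every $u\in(0,1)$,*
$$\lim_{k\to\infty}\frac{\varepsilon_k(u,\lambda)}k=2\operatorname{artanh}(\gamma u).$$

Since $v\ge U(\mathbf Q)^2$, part (i) gives a linear lower bound under the average utility constraint of [3] as well. The mechanisms that achieve part (ii) are line mechanisms with $r<1$, so they are not totally positive.

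The score margins behind these reversed decisions can be small. Indeed, (2) and inequality (8) below show that under such proxies GRR reverses scores by at most $\max_{a,b}|\omega_a-\omega_b|\le\tanh(\lambda/4)$. Theorem 3 thus concerns large reversals under strong proxies, and Theorem 4 concerns any reversal under weak ones.

### E. Intersectional Sensitive Attributes

Suppose $[k]=\mathcal A_1\times\mathcal A_2$ carries the product order, and each factor has a least element and a different greatest element. This covers any combination of two or more ordinal attributes.

**Theorem 5.** *For such an order:*

*(i) Every mechanism satisfies $\sum_iq_{ii}\le2+2e^{R(\mathbf Q)}$.*

*(ii) If $\Delta_{\rm rev}(\mathbf Q)=0$, then all rows of $\mathbf Q$ coincide, except possibly those of the least and greatest groups. For equal group sizes, the largest utility of such an $\varepsilon$-LDP mechanism is $(1+2\tanh(\varepsilon/4))/k$.*

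GRR at level $\rho$ has $R=\rho$ and trace at least $\frac12\min(k,e^\rho)$. For equal groups it is therefore within a constant factor of the best mechanism with $R\le\rho$, however large the privacy budget is.

## V. Numerical Illustration

Table I evaluates the exact formulas for two attribute shapes used in [3]: five ordinal levels, and a $5\times2$ intersection. We take equal group sizes, so the entries are not measurements on their datasets.

**Table I.** Reversal and utility of GRR, and the best utility without reversal.

| $\varepsilon$ | $\Delta_{\rm rev}$ of GRR | GRR, $k=5$ | No reversal, $k=5$ | GRR, $5\times2$ | No reversal, $5\times2$ |
|---|---|---|---|---|---|
| 1 | 0.245 | 0.405 | 0.299 | 0.232 | 0.149 |
| 2 | 0.462 | 0.649 | 0.396 | 0.451 | 0.192 |
| 4 | 0.762 | 0.932 | 0.570 | 0.858 | 0.252 |
| 8 | 0.964 | 0.999 | 0.809 | 0.997 | 0.293 |

The price is already substantial for five groups. For the intersection, utility stays below $0.3$ at every budget.

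## VI. Conclusion

LDP limits the size of the disparities in a deployed model, but controlling their direction has a separate cost. For ordinal attributes, the budget needed for constant utility grows linearly in the number of groups, and for exact preservation of order this holds under any positive proxy strength. For intersectional attributes, no budget compensates.

These results concern the population Bayes learner and worst-case features. We have not analyzed restricted model classes. For unequal groups with a binding LDP constraint, we have determined the optimum only within a factor of four.

## VII. Appendix

For $0<s\le s'<1$ we have
$$\operatorname{logit}s'-\operatorname{logit}s\ge4\operatorname{artanh}(s'-s),\tag{8}$$
with equality when $s+s'=1$. To see this, write the logits as $2\alpha$ and $2\alpha'$. Then
$$s'-s=\frac{\sinh(\alpha'-\alpha)}{\cosh(\alpha'+\alpha)+\cosh(\alpha'-\alpha)}\le\tanh\frac{\alpha'-\alpha}2.$$

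**Lemma 6.** *Let $H_{ij}=\sqrt{q_{ij}q_{ji}/(q_{ii}q_{jj})}=e^{-\chi(i,j;i,j)/2}$. For any numbers $p_i\ge0$, the vector $w_i=\sqrt{p_i}\,q_{ii}$ satisfies $w^\top Hw\le\sum_ip_iq_{ii}$.*

*Proof.* The rows of $\mathbf Q$ sum to one, so the AM–GM inequality gives
$$\sum_ip_iq_{ii}=\frac12\sum_{i,j}\big(p_iq_{ii}q_{ij}+p_jq_{jj}q_{ji}\big)\ge\sum_{i,j}\sqrt{p_ip_jq_{ii}q_{jj}q_{ij}q_{ji}}=w^\top Hw.\qquad\square$$

**Lemma 7.** *For $t_1\le\dots\le t_k$, let $K_{ij}=e^{-|t_i-t_j|}$ and $S=(1-r)I+rK$. For $1\le j<k$, put*
$$\theta_j=e^{t_j-t_{j+1}},\qquad \tau_j=\frac{1-\theta_j}{1+\theta_j}=\tanh\frac{t_{j+1}-t_j}2.$$
*Set $\tau_0=\tau_k=1$ and $g_j=(\tau_{j-1}+\tau_j)/2$.*

*(a) $Kg=\mathbf 1$, and every probability vector $w$ has $w^\top Kw\ge\big(1+\sum_{j=1}^{k-1}\tau_j\big)^{-1}$, with equality for $w\propto g$.*

*(b) If all $\tau_j\ge\tau>0$, then every entry of $S^{-1}\mathbf 1$ is at least $\tau/(r+(1-r)\tau)$.*

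*(c) Let $\sigma=\log(1/r)+t_k-t_1$. The line mechanism (1) has $B\le\sigma$ and, for the total order, $R\le\log(1/r)$. It is $\sigma$-LDP if $Sw$ is constant.*

*Proof.* The matrix $K$ is the covariance of the chain $\xi_{j+1}=\theta_j\xi_j+\sqrt{1-\theta_j^2}\,N_j$, where $\xi_1$ and the $N_j$ are independent standard normals. So $K$ is positive semidefinite. If all $\theta_j<1$, then
$$y^\top K^{-1}y=y_1^2+\sum_j\frac{(y_{j+1}-\theta_jy_j)^2}{1-\theta_j^2},$$
so the off-diagonal entries of $K^{-1}$ are nonpositive.

(a) Since $\theta_i(1+\tau_i)=1-\tau_i$, induction on $i$ gives $\sum_{j\le i}K_{ij}g_j=(1+\tau_i)/2$. Symmetrically, $\sum_{j\ge i}K_{ij}g_j=(1+\tau_{i-1})/2$. Adding these and subtracting $g_i$ gives $(Kg)_i=1$. By Cauchy–Schwarz,
$$1=(w^\top Kg)^2\le(w^\top Kw)(g^\top Kg),\qquad g^\top Kg=\sum_jg_j=1+\sum_{j=1}^{k-1}\tau_j.$$

(b) The vector $w=S^{-1}\mathbf 1$ solves $(1-r)K^{-1}w+rw=g$. Let $w_j$ be its smallest entry. Row $j$ of $K^{-1}$ sums to $g_j$ and is nonpositive off the diagonal, so $(K^{-1}w)_j\le g_jw_j$. Hence $w_j\ge g_j/(r+(1-r)g_j)$. This is increasing in $g_j$, and $g_j\ge\tau$.

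(c) The matrices $\mathbf Q$ and $S$ have the same cross-ratios, and the entries of $S$ lie in $[e^{-\sigma},1]$. This proves the claims on $B$ and on LDP.

Now let $i>j$ and $a<b$. Convexity of the absolute value gives
$$|t_i-t_a|+|t_j-t_b|\ge|t_i-t_b|+|t_j-t_a|,$$
that is, $K_{ia}K_{jb}\le K_{ib}K_{ja}$. At least one of the positions $(i,a)$ and $(j,b)$ is off the diagonal, so $S_{ia}S_{jb}\le rK_{ia}K_{jb}$. Also $S_{ib}S_{ja}\ge r^2K_{ib}K_{ja}$. Therefore $\chi(i,j;a,b)\le\log(1/r)$. $\square$

### Proof of Lemma 1

Fix an ordered distribution, a value $x$, and $a\preceq b$. The function $\eta(x,\cdot)$ is an average of the indicators of its superlevel sets, which are upward closed. By linearity, it suffices to treat $\eta(x,\cdot)=\mathbb 1_E$ for a nonempty, proper, upward closed set $E$. The odds ratio between the scores at $a$ and $b$ is then
$$\frac{\sum_{i\in E,\,j\notin E}\pi_i\pi_j\,q_{ia}q_{jb}}{\sum_{i\in E,\,j\notin E}\pi_i\pi_j\,q_{ib}q_{ja}}\le e^{R},$$
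because $i\in E$ and $j\notin E$ imply $i\not\preceq j$. By (8), the score gap is at most $\tanh(R/4)$.

For equality, take $(i,j,a,b)$ attaining $R$, and let $E=\{l:i\preceq l\}$. Let $\pi$ tend to the distribution on $\{i,j\}$ with $\pi_i/\pi_j=\sqrt{q_{ja}q_{jb}/(q_{ia}q_{ib})}$. The two odds tend to $e^{\pm R/2}$, so the gap tends to $\tanh(R/4)$. Allowing all sets $E$ and all pairs $a,b$ gives the formula for $\Delta_{\rm ret}$.

Finally, let $P'$ be any of these laws of $(A,Y)$, and write $P_{AY}=\delta P'+(1-\delta)P''$. For small $\delta>0$, the law $P''$ is positive and its base rates still increase strictly. Letting $X$ indicate the mixture component realizes the same gap with the prescribed marginal. $\square$

### Proof of Theorem 2

**Proof Sketch:** The reversal cap lets us place the groups on an interval so that $H$ dominates an exponential kernel. Lemma 6 converts this into a utility bound, and the optimality conditions of (3) yield a mechanism that meets it.

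Put $r=e^{-\rho}$ and $\ell=\beta-\rho$. The maximum in (3) exists because all entries of $S$ are at least $e^{-\beta}$.

**Step 1: Positions.** Let $\mathbf Q$ be feasible and let $i<a<b$. The constraints $\chi(a,i;a,b)\le\rho$ and $\chi(b,a;i,a)\le\rho$ read
$$q_{aa}q_{ib}\le e^\rho q_{ia}q_{ab},\qquad q_{aa}q_{bi}\le e^\rho q_{ai}q_{ba}.$$
Multiplying them gives $H_{ib}\le e^\rho H_{ia}H_{ab}$. Also $H_{ij}\ge e^{-\beta}$, because $B\le\beta$. Thus the numbers $\ell_{ij}=-\log H_{ij}-\rho$, for $i<j$, satisfy
$$\ell_{ij}\le\ell,\qquad \ell_{ib}\ge\ell_{ia}+\ell_{ab}.$$
Define $t_1=0$ and $t_j=\max(0,\max_{i<j}\ell_{ij})\in[0,\ell]$. For $a<b$ we have $t_b\ge t_a+\ell_{ab}$. This is immediate if $t_a=0$, and follows from the last display if $t_a=\ell_{ia}$. Hence
$$H_{ab}\ge re^{t_a-t_b}\qquad(a<b).$$

**Step 2: Upper bound.** Let $w_i=\sqrt{p_i}\,q_{ii}>0$ and $\Phi(t)=\sum_{a<b}w_aw_be^{t_a-t_b}$. Let $t^*$ minimize $\Phi$ over $[0,\ell]^k$. Each $t_i^*$ minimizes $F_ie^{-s}+G_ie^{s}$ over $s\in[0,\ell]$, where
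$$F_i=\sum_{j<i}w_je^{t_j^*},\qquad G_i=\sum_{j>i}w_je^{-t_j^*}.$$
So $t_i^*$ is the projection of $\frac12\log(F_i/G_i)\in[-\infty,\infty]$ onto $[0,\ell]$. As $F_i$ increases and $G_i$ decreases with $i$, the vector $t^*$ is nondecreasing. Step 1 now gives
$$w^\top Hw\ge\|w\|_2^2+2r\Phi(t^*)=w^\top S(r,t^*)w.$$
Since $U=\sum_i\sqrt{p_i}\,w_i$, Lemma 6 yields $U\le2U-w^\top Hw\le V(\beta,\rho)$.

**Step 3: Achievability.** At a maximizer $(w,t)$ of (3), we have $(Sw)_i\ge\sqrt{p_i}$, with equality whenever $w_i>0$. Hence $V=\sum_i\sqrt{p_i}\,w_i$. The line mechanism has utility $\sum_ip_iw_i/(Sw)_i=V$, and it is feasible by Lemma 7(c). If some weights vanish, use $w+\delta\mathbf 1$ and let $\delta\downarrow0$.

**Step 4: No reversal cap.** Let $r=e^{-\beta}$. The bound $B\le\beta$ alone gives $H\ge S(r,0)$ entrywise, so $U\le V(\beta,\beta)$ as above. The problem (3) is now concave. Its optimality conditions say that $(1-r)w_i=(\sqrt{p_i}-\kappa)_+$ with $\kappa=r\sum_jw_j$, which is (4). $\square$

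### Proof of Theorem 3

Put $r=e^{-\rho}$ and $\ell=\varepsilon-\rho$, so that $1/L=r/(1+\ell/2)$.

**Step 1: The exact value for equal groups.** Since $\varepsilon$-LDP implies $B\le\varepsilon$, Theorem 2 gives $U^\star\le V(\varepsilon,\rho)$. Optimizing the scale of $w$ in (3) gives
$$V=\frac1{k\mathcal E},\qquad \mathcal E=\min_{w,t}\big[(1-r)\|w\|_2^2+r\,w^\top Kw\big].$$
Here $w$ is a probability vector and $t\in[0,\ell]^k$. The positions need not be sorted, because the expression is invariant under relabeling.

We claim that some minimizer has $w>0$. Suppose $r<1$ and $w_j=0$. Move $t_j$ to a position with positive weight, and split that weight equally between the two indices. This preserves $w^\top Kw$ and lowers $\|w\|_2^2$, contradicting minimality.

If $r=1$, Lemma 7(a) and concavity of $\tanh$ on $[0,\infty)$ show that equal spacing over $[0,\ell]$, with $w\propto g>0$, is optimal. This also gives the value (6).

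When $w>0$, the optimality conditions make $Sw$ constant. By Lemma 7(c) the line mechanism is $\varepsilon$-LDP, so $U^\star=V$.

**Step 2: The bounds (5).** Lemma 7(a) and $\tanh s\le s$ give $\mathcal E\ge(1-r)/k+1/L$.

For the other direction, take uniform weights and draw the positions independently from
$$\mu=\frac{\delta_0+\delta_\ell+\mathrm{Leb}_{[0,\ell]}}{2+\ell}.$$
Direct integration gives $\int e^{-|s-t|}\,d\mu(t)=2/(2+\ell)$ for all $s\in[0,\ell]$. The expected objective is therefore $1/k+(1-1/k)/L$, which bounds $\mathcal E$ from above. The two estimates give (5).

**Step 3: Arbitrary group sizes.** Feasibility does not depend on $p$, so (5) shows that every feasible mechanism has $\sum_iq_{ii}\le L$. Since $0\le q_{ii}\le1$, we get $U\le m_p(L)$.

For the lower bound, we construct a feasible $s\times s$ mechanism $\tilde{\mathbf Q}$ with $\min(k,L/2)\le s\le k$ and all diagonal entries at least $1/2$.

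*Case 1: $\ell\le2$.* Use GRR at level $\rho$ with $s=\min(k,\lceil e^\rho\rceil)$.

*Case 2: $\ell>2$.* Take $s=\min(k,\lceil e^\rho\ell/2\rceil)$ equally spaced positions spanning $[0,\ell]$, and $w=S^{-1}\mathbf 1$. The spacing is at least $2r$, so $\tau_j\ge\tanh r\ge r/(1+r)$. Lemma 7(b) gives $\tilde q_{jj}=w_j\ge1/2$, and Lemma 7(c) gives feasibility.

Choose a nondecreasing surjection $\phi:[k]\to[s]$ that separates the $s$ largest groups, and set
$$q_{ij}=\tilde q_{\phi(i)\phi(j)}\,\alpha_j,\tag{9}$$
where the $\alpha_j>0$ sum to one on each fiber of $\phi$. This preserves both constraints. Let $\alpha_j\to1$ on the $s$ largest groups. Then $U^\star\ge\frac12m_p(L/2)\ge\frac14m_p(L)$, by concavity of $m_p$. $\square$

### Proof of Theorem 4

**Proof Sketch:** A weak proxy can shift the relative frequency of two consecutive reports. Safety forces rows $1$ and $k$ to drift apart by at least that shift at every step, while LDP bounds the total drift. For the converse, we use a line mechanism whose spacing just absorbs the worst shift.

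**Step 1: One pair of reports.** Let $\mathbf Q$ be $\lambda$-safe. Consider a binary feature with $\Pr(X=1\mid A=i)=y_i\in\{(1\pm\gamma)/2\}$. It is admissible because $(1+\gamma)/(1-\gamma)=e^\lambda$.

For every nondecreasing $f:[k]\to[0,1]$, the function $a\mapsto\mathbb E[f(A)\mid X=x,Z=a]$ must be nondecreasing. Otherwise, choose $c$ strictly between two values that are out of order. The ordered distribution with $\eta(\cdot,i)=\frac12+\frac12(f(i)-c)$ then has a reversed decision. These are the only distributions used in the lower bound, so the last assertion of (i) will follow as well.

Put $n_a=\sum_iq_{ia}$ and $\nu_a(i)=q_{ia}/n_a$. Let $d_a$ be the total variation distance between $\nu_a$ and $\nu_{a+1}$. Fix $a<k$, and take $y_i=(1+\gamma)/2$ exactly when $\nu_{a+1}(i)\ge\nu_a(i)$. Then $s=\langle y,\nu_a\rangle$ and $s'=\langle y,\nu_{a+1}\rangle$ satisfy $s'-s=\gamma d_a$.

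Apply the monotonicity above to $f=\mathbb 1_{\{k\}}$ at $x=1$, and to $f=1-\mathbb 1_{\{1\}}$ at $x=0$. This gives
$$\frac{\nu_{a+1}(k)}{\nu_a(k)}\ge\frac{s'}s,\qquad\frac{\nu_{a+1}(1)}{\nu_a(1)}\le\frac{1-s'}{1-s}.$$
Dividing and using (8),
$$\chi(1,k;a,a+1)\ge\operatorname{logit}s'-\operatorname{logit}s\ge4\operatorname{artanh}(\gamma d_a).$$

**Step 2: Summation.** The left sides sum to $\chi(1,k;1,k)\le2\varepsilon$. By Jensen's inequality,
$$\varepsilon\ge2(k-1)\operatorname{artanh}\Big(\frac\gamma{k-1}\sum_ad_a\Big).$$
For each $i$ we have $\nu_i(i)\le\nu_1(i)+\sum_a(\nu_{a+1}(i)-\nu_a(i))_+$. Summing over $i$ gives $\sum_i\nu_i(i)\le1+\sum_ad_a$. Since $\sum_in_i=k$, Cauchy–Schwarz gives
$$k^2v=\Big(\sum_i\sqrt{n_i\nu_i(i)}\Big)^2\le k\sum_i\nu_i(i).$$
Hence $\sum_ad_a\ge kv-1$, which proves (7). As $v\ge\min_iq_{ii}$, this also proves the lower bound in (ii).

**Step 3: The construction.** Set
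$$\Gamma=e^\lambda,\qquad r=\frac{\gamma(1-u)}{1-\gamma u},\qquad\theta=\frac{1-\gamma u}{1+\gamma u}.$$
Fix $\theta'\in(0,\theta)$. Choose the positions so that, in the notation of Lemma 7,
$$\theta_a=\min\Big(\theta',\ \frac a{\sqrt k},\ \frac{k-a}{\sqrt k}\Big),\qquad1\le a<k.$$
Take $w=S^{-1}\mathbf 1$. Every $\tau_a$ is at least $\gamma u$, and $r+(1-r)\gamma u=\gamma$. So Lemma 7(b) gives $q_{ii}=w_i\ge u$. By Lemma 7(c), the privacy level is at most
$$\log\frac1r+(k-1)\log\frac1{\theta'}+2\sum_{1\le n\le\sqrt k}\log\frac{\sqrt k}n\ \le\ k\log\frac1{\theta'}+2\sqrt k+\log\frac1r.\tag{10}$$

**Step 4: A sufficient condition for safety.** Fix an admissible distribution and a value $x$. Rescale $\pi=\pi(x)$ so that $\pi\in[1,\Gamma]^k$, and put $M_a=\sum_i\pi_iS_{ia}$. The posterior of $A$ given $X=x$ and $Z=a$ is $\pi_iS_{ia}/M_a$. We claim that it increases stochastically in $a$ if
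$$M_{a+1}\ge\theta_aM_a\quad\text{and}\quad M_a\ge\theta_aM_{a+1}\qquad(1\le a<k).\tag{11}$$

For $i\le a$ we have $S_{i,a+1}\le\theta_aS_{ia}$. By the first inequality, the posterior mass of each such $i$ does not increase when the report changes from $a$ to $a+1$. For $i>a$ we have $S_{ia}\le\theta_aS_{i,a+1}$. By the second inequality, the mass of each such $i$ does not decrease. This proves the claim. Under (11), scores and decisions are therefore nondecreasing for every ordered $\eta$.

**Step 5: Verifying (11).** Since $\theta_{k-a}=\theta_a$, reflection reduces the second inequality to the first. The difference $K_{i,a+1}-\theta_aK_{ia}$ equals $0$ for $i\le a$, and $(1-\theta_a^2)K_{i,a+1}$ for $i>a$. Therefore
$$M_{a+1}-\theta_aM_a\ge(1-r)(1-\Gamma\theta_a)+r(1-\theta_a^2)\sum_{i>a}K_{i,a+1}.\tag{12}$$
If $\theta_a\le1/\Gamma$, this is nonnegative.

Otherwise $\theta_a\in(1/\Gamma,\theta']$ and $k-a>\sqrt k/\Gamma$. Let $N=\lfloor k^{1/4}\rfloor$. Consecutive $\theta_j$ differ by at most $1/\sqrt k$, so for large $k$,
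$$\sum_{i>a}K_{i,a+1}\ge\sum_{n=0}^N\Big(\theta_a-\frac N{\sqrt k}\Big)^n=\frac1{1-\theta_a}-o(1),$$
uniformly in $a$. The right side of (12) is thus at least $\psi(\theta_a)-o(1)$, where
$$\psi(s)=(1-r)(1-\Gamma s)+r(1+s).$$
This function is affine and $\psi(0)=1$. Moreover $\psi(\theta)=0$, because
$$(1-r)(\Gamma\theta-1)=\frac{2\gamma(1-u)}{1-\gamma^2u^2}=r(1+\theta).$$
Hence $\psi(\theta_a)=1-\theta_a/\theta\ge1-\theta'/\theta>0$. So (11) holds for all large $k$, uniformly in $\pi$, and the mechanism is $\lambda$-safe.

By (10), $\limsup_k\varepsilon_k(u,\lambda)/k\le\log(1/\theta')$. Letting $\theta'\uparrow\theta$ gives the bound $\log(1/\theta)=2\operatorname{artanh}(\gamma u)$. $\square$

### Proof of Theorem 5

**Step 1: Two classes.** Write $0$ and $1$ for the extreme elements of each factor. Put $\bot=(0,0)$, $\top=(1,1)$, $c=(0,1)$ and $c'=(1,0)$. The sets of elements incomparable to $c$ and to $c'$ are, respectively,
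$$C=\{(a_1,a_2):a_1\ne0,\ a_2\ne1\},\qquad C'=\{(a_1,a_2):a_1\ne1,\ a_2\ne0\}.$$
Their union is $[k]\setminus\{\bot,\top\}$, and $c'\in C$. The definition of $R=R(\mathbf Q)$ gives
$$|\chi(i,j;a,b)|\le R\qquad\text{if $i,j$ are incomparable and $a,b$ are comparable.}\tag{13}$$

**Step 2: Part (i).** Let $i,j\in C$. If they are comparable, then (13) gives
$$\chi(i,j;i,j)=\chi(i,c;i,j)+\chi(c,j;i,j)\le2R.$$
If they are incomparable, it gives
$$\chi(i,j;i,j)=\chi(i,j;i,\bot)+\chi(i,j;\bot,j)\le2R.$$
In both cases $H_{ij}\ge e^{-R}$. Lemma 6 with $p=\mathbb 1_C$ yields $e^{-R}\big(\sum_{i\in C}q_{ii}\big)^2\le\sum_{i\in C}q_{ii}$, so this sum is at most $e^R$. The same holds for $C'$. The two remaining diagonal entries contribute at most $2$.

**Step 3: Part (ii).** Let $R=0$. By (13) with $a=\bot$, the rows of incomparable groups are proportional, and hence equal. So every row in $C$ equals row $c$, and every row in $C'$ equals row $c'$. Since $c'\in C$, all these rows coincide.

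Replace them by a single row, and sum the corresponding columns. The result is a $3\times3$ $\varepsilon$-LDP mechanism with the same trace. The inequalities $q_{ia}q_{jb}\le q_{ib}q_{ja}$, for $j\prec i$ and $a\prec b$, survive this summation. So the new mechanism has $R=0$ for the total order, and by (6) its trace is at most $1+2\tanh(\varepsilon/4)$.

Conversely, lift the optimal $3\times3$ mechanism by (9), with $\phi(\bot)=1$, $\phi(\top)=3$ and $\phi=2$ elsewhere. Here $a\preceq b$ implies $\phi(a)\le\phi(b)$, and $i\not\preceq j$ implies $\phi(i)\ge\phi(j)$. The lift is therefore $\varepsilon$-LDP with $R=0$, and it has the same trace. $\square$
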